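\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\tilde{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Semi-Random Noise in Clustering with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia, Ma and Tzamos \cite{DMT22} introduced semi-random noise into clustering with a faulty oracle and obtained guarantees of the same form as under fully-random noise. We show that, for efficient algorithms, the two models can be far apart: there are parameters for which $n^{3/2}$ queries suffice under fully-random noise, while $n^{2-\epsilon}$ are needed under semi-random noise.

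The task is to recover every cluster of size at least $n/k$ among $n$ points, when each answer is handed to an adversary with probability $(1-\delta)/2$. Up to $n^{o(1)}$ factors, the number of queries needed in one round is
\[
\frac{nk}{\delta^2}+\min\Big\{\frac{k^4}{\delta^4},\ \min_{j\ge2:\;k^2/\delta^{4j}\le n}\frac{k^{3+1/j}}{\delta^{4j+2}}\Big\}.
\]
The upper bound is a polynomial-time algorithm. The lower bound is unconditional and holds for every set of queries against all low-degree polynomials. Under fully-random noise the second term disappears once $n\gg k^2/\delta^4$. We also separate the two models for all adaptive polynomial-time algorithms that receive a few labeled points, assuming a planted sparse vector conjecture.
\end{abstract}

\section{Introduction}

In crowdsourced entity resolution one asks workers whether two records describe the same entity. Every question has a cost, and the answers are unreliable. Mazumdar and Saha \cite{MS17} modeled this with an oracle that errs independently at a known rate. Del Pia, Ma and Tzamos \cite{DMT22} argued that an algorithm should not depend on the errors being so regular, and proposed a model in which the rate is only an upper bound.

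\begin{definition}(Faulty oracles \cite{MS17,DMT22})\label{def:model}
The set $V=[n]$ has a hidden partition into clusters. A query is a pair $\{u,v\}$. Its true label is $+1$ if $u,v$ share a cluster and $-1$ otherwise. Each pair can be queried once, and it is then \emph{corrupted} independently with a known probability $p=(1-\delta)/2$. An uncorrupted pair receives its true label. In the \emph{fully-random model} a corrupted pair receives the wrong label. In the \emph{semi-random model} its answer is chosen by an adversary who knows the partition, the queries submitted and the earlier answers.
\end{definition}

\begin{definition}(Recovering the large clusters)\label{def:task}
Given $k$, call a cluster \emph{large} if it has at least $n/k$ points. An algorithm succeeds if every set it outputs is a cluster and every large cluster is output. It uses \emph{one round} if it submits its entire ordered list of queries before seeing any answer.
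\end{definition}

This formulation, which follows \cite{MPZ23,ZC24}, includes the case of $k$ equal clusters and allows any number of small ones.

The semi-random adversary can only remove errors, and with unlimited computation it does no harm \cite{DMT22}. It does break the local statistics, such as disagreement counts, on which efficient algorithms for the fully-random model are built. This was shown by examples in \cite{DMT22}, where those statistics were replaced with a semidefinite program on a much larger sample. It was left undecided whether that cost belongs to the method or to the model.
\begin{quote}
\emph{Do efficient algorithms need more queries under semi-random noise than under fully-random noise?}
\end{quote}
We show that they do, in two settings, by a factor of nearly $\sqrt n$.

\subsection{Prior work on the query complexity}

Table~\ref{tab} lists earlier bounds together with ours. In the rows marked $*$, the parameter $k$ is the total number of clusters.

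\begin{table}[H]\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Model}&\textbf{Query Complexity}&\textbf{Reference}&\textbf{Remark}\\\hline
Fully-random&$\Omega(nk/\delta^2)$&\cite{MS17}&Lower bound\\
&$\tilde O(nk/\delta^2+k^{10}/\delta^4)$&\cite{PZ21}&$*$\\
&$\tilde O(nk/\delta^2+k^{8}/\delta^4)$&\cite{XH22}&$*$\\
&$\tilde O(nk/\delta^2+k^{4}/\delta^4)$&\cite{MPZ23,ZC24}&$n\gg k^2/\delta^2$\\
&$\tilde O(nk/\delta^2)$&Theorem~\ref{th:random}&$n\gg k^2/\delta^4$\\\hline
Semi-random&$\tilde O(nk/\delta^2)$&\cite{DMT22}&$*$, time inefficient\\
&$\tilde O(nk/\delta^2+k^{9}/\delta^{12})$&\cite{DMT22}&$*$\\
&$\tilde O(nk/\delta^2+Q^*)$&Theorem~\ref{th:upper}&One round\\
&$\ge n^{-\epsilon}Q^*$&Theorem~\ref{th:lower}&One round, low degree\\
&$\ge n^{-\epsilon}k^4/\delta^4$&Theorem~\ref{th:adaptive}&Adaptive, conditional\\\hline
\end{tabular}
\caption{Query complexity in the two models. The quantity $Q^*\le k^4/\delta^4$ is defined in \eqref{eq:Q}.}\label{tab}
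\end{table}

The earlier efficient algorithms in the table all pay a second term for finding the first cluster. Peng and Zhang \cite{PZ21} suggested that $k^4/\delta^4$ may be optimal for this term and asked for a proof.

\subsection{Our contributions}

Define
\begin{equation}\label{eq:Q}
r_j=\frac{k^{1+1/j}}{\delta^2},\qquad m_1=\frac{k^2}{\delta^2},\qquad m_j=\frac{k^2}{\delta^{4j}}\ \ (j\ge2),\qquad Q^*=\min_{j:\,m_j\le n}r_jm_j .
\end{equation}
Our lower bounds are stated in the \emph{polynomial regime}, where $\delta=n^{-\alpha}$ and $k=n^\beta$ for constants $\alpha,\beta>0$ with $2\alpha+2\beta<1$. The last condition says that $m_1\ll n$. When $m_1\gg n$, no efficient algorithm is known even with all pairs queried.

\paragraph{A lower bound for every set of queries}
Our main result says that with fewer than $Q^*$ queries, low-degree polynomials cannot tell whether a large cluster exists. An algorithm that succeeds in the sense of Definition~\ref{def:task} must be able to tell.

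\begin{theorem}\label{th:lower}
Consider the polynomial regime, with $n\ne m_j$ for all $j$. For every $\epsilon>0$ there is $c>0$ such that the following holds for every list of at most $n^{-\epsilon}Q^*$ queries. There are two distributions $\mathcal P,\mathcal P_0$ on the answers, both generated by the semi-random model, such that
\begin{itemize}
\item under $\mathcal P$ there is a large cluster with probability $1-o(1)$;
\item under $\mathcal P_0$ all clusters are singletons and the answers are i.i.d.;
\item every polynomial $f$ of degree at most $n^c$ satisfies $|\E_{\mathcal P}f-\E_{\mathcal P_0}f|\le o(1)\sqrt{\mathrm{Var}_{\mathcal P_0}f}$.
\end{itemize}
\end{theorem}

\paragraph{A matching efficient algorithm}
Every term of the minimum in \eqref{eq:Q} is attained.

\begin{theorem}\label{th:upper}
For every integer $j\ge1$ there are a constant $C_j$ and a polynomial-time one-round algorithm with the following guarantee. For all $k,\delta$ and $n\ge C_jm_j\log n$, it recovers the large clusters under the semi-random model with probability $1-1/\poly(n)$, using $O(nk\log n/\delta^2+r_jm_j\log^2n)$ queries.
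\end{theorem}

For constant $\delta$ the second term is $\tilde O(k^{3+1/j})$, which is dominated by the first when $k\le n^{1/2-\epsilon}$ and $j$ is large. So in one round, $k^4/\delta^4$ is the right term for some parameters, such as $n\ll k^2/\delta^8$, and can be beaten for others.

\paragraph{A query-optimal algorithm for the fully-random model}
Without the adversary, disagreement counting avoids the second term. We also consider a variant with \emph{$t$ labeled points}, in which the algorithm is given $t$ members of each large cluster, grouped by cluster.

\begin{theorem}\label{th:random}
Under the fully-random model, a polynomial-time one-round algorithm recovers the large clusters with probability $1-1/\poly(n)$, using $O(nk\log n/\delta^2)$ queries, whenever $n\ge Ck^2\log n/\delta^4$ for a large constant $C$. With $1\le t\le\delta^{-2}$ labeled points, $n\ge Ck^2\log n/(t\delta^4)$ suffices.
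\end{theorem}

\paragraph{A lower bound for adaptive algorithms}
The next result has no restriction to one round or to low degree. It rests on Conjecture~\ref{conj} in Section~\ref{sec:adaptive}, which is the noisy planted sparse vector conjecture of Mao and Wein \cite{MW21} strengthened by revealing a few coordinates.

\begin{theorem}\label{th:adaptive}
Assume Conjecture~\ref{conj}. Consider the polynomial regime with $4\alpha+2\beta>1$, and fix $0<\gamma<\alpha$ and $\epsilon>0$. No polynomial-time adaptive algorithm with $n^\gamma$ labeled points and at most $n^{-\epsilon}k^4/\delta^4$ queries recovers the large clusters under the semi-random model with probability $1-o(1)$.
\end{theorem}

\paragraph{The separation}
Substituting parameters in these theorems gives the following.

\begin{corollary}\label{cor}
Fix a small $\alpha>0$ and let $\delta=n^{-\alpha}$.
\begin{enumerate}
\item Let $k=n^{1/2-3\alpha}$. In one round, $n^{3/2}$ queries suffice under fully-random noise. Under semi-random noise, low-degree tests need $n^{2-8\alpha-o(1)}$ queries.
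\item Let $k=n^{1/2-7\alpha/4}$, with $n^{3\alpha/4}$ labeled points. Then $n^{3/2+\alpha}$ queries suffice under fully-random noise. Under semi-random noise and Conjecture~\ref{conj}, every adaptive polynomial-time algorithm needs $n^{2-3\alpha-o(1)}$ queries.
\end{enumerate}
By Theorem~\ref{th:upper}, both semi-random exponents are tight.
\end{corollary}

We do not prove a separation for adaptive algorithms without labeled points. Our hard instances also contain many singletons, so a separation for exactly $k$ equal clusters remains open.

\subsection{Technical overview}

All the algorithms here first find $\tilde O(1/\delta^2)$ points of a cluster and then use them to classify everything else. To find such points, query a rectangle with $r$ rows and $m$ columns. A large cluster has about $r/k$ rows. In one column out of $k$, the sum of the answers over these rows is shifted by $\mu\approx\delta\sqrt{r/k}$ standard deviations. Under fully-random noise this makes the rows correlated in pairs, so $r=\tilde O(k/\delta^2)$ is enough.

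\paragraph{Our approach}
The rare shift changes the moment of order $2i$ of that sum by about $\mu^{2i}/k$. While this is small, the adversary can cancel it by slightly adjusting the other columns, using earlier answers. Thus the moment of order $2j$ becomes useful only when $\mu^{2j}\ge k$, that is, when $r\ge r_j$. Estimating a correlation of size $\delta^{2j}/k$ then takes $k^2/\delta^{4j}$ columns. This explains \eqref{eq:Q}.

For an arbitrary query graph, we orient each pair toward its endpoint of larger degree and cancel moments separately in each out-neighborhood. The Fourier coefficients of the resulting distribution have an exact formula, and a charging argument bounds their total weight.

For the algorithm, we turn the inefficient ``no negative cut'' estimator of \cite{DMT22} into a convex constraint: the signed Laplacian must be positive semidefinite. Testing this constraint against the true partition discards all answers inside clusters, so the adversary gains nothing by strengthening small clusters.

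For adaptive algorithms, we attach a sample of the planted sparse vector problem to each point and answer queries with inner products. These are correlated, so we add noise with the complementary covariance, generated online.

\subsection{Further related work}

Moitra, Perry and Wein \cite{MPW16} showed that a monotone adversary moves the information-theoretic threshold for partial recovery in the sparse block model by a constant factor. Brennan and Bresler \cite{BB20} showed that it makes detecting a planted dense subgraph hard up to the conjectured recovery threshold. Our separation concerns the query complexity of exact recovery.

The low-degree method is surveyed in \cite{KWB19}. Its use for non-adaptive queries is due to Mardia, Verchand and Wein \cite{MVW24}, who studied the sublinear-time planted clique problem of \cite{MAC20}. Hiding a rare component by matching moments, and the resulting $k^{1/j}$ trade-off, come from robust and list-decodable estimation \cite{DKS17,DKS18}. The corresponding sum-of-squares algorithms are in \cite{HL18,KSS18,DKKPP22}, and related certificates for unbalanced bicliques are in \cite{BKS23}. Our basic semidefinite program is modeled on the theta function, used for semi-random cliques in \cite{FK00}. The view of a planted sparse vector as an adversarially perturbed spike is from \cite{dKNS20}, and Gaussian cloning is from \cite{BBH18}.

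\section{Preliminaries and Notation}

We ignore the rounding of large numbers. Write $Y_{uv}\in\{\pm1\}$ for the answer on $\{u,v\}$, and call the pair \emph{crossing} if $u,v$ lie in different clusters. Let $Y^0$ be the answers that would result if every corrupted pair were answered wrongly, and let $W=Y^0-\E Y^0$, with zero diagonal. The entries of $W$ above the diagonal are independent, centered and bounded by $2$. For every adversary,
\begin{equation}\label{eq:mono}
Y_{uv}\ge\delta+W_{uv}\ \text{ inside a cluster},\qquad Y_{uv}\le-\delta+W_{uv}\ \text{ on crossing pairs}.
\end{equation}
Let $W^\times$ agree with $W$ on crossing pairs and vanish elsewhere. Consider a fixed $a\times b$ submatrix of $W$ or $W^\times$ that is principal or has disjoint sides. Its operator norm is $O(\sqrt a+\sqrt b+\sqrt{\log n})$ with probability $1-n^{-20}$ \cite[Section 4.4]{Ver18}.

The Laplacian of a symmetric matrix $B$ is defined by $f^\top L(B)f=\sum_{u<v}B_{uv}(f_u-f_v)^2$. It is monotone in the entries of $B$. Let $\circ$ be the entrywise product, and let $\mathrm{cr}(X)$ be the sum of $X_{uv}$ over ordered crossing pairs. Summing $\one_A^\top L(Y\circ X)\one_A$ over all clusters $A$ and using \eqref{eq:mono} gives
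\begin{equation}\label{eq:cut}
X\ge0\text{ entrywise and }L(Y\circ X)\succeq0\quad\Longrightarrow\quad\delta\,\mathrm{cr}(X)\le\ip{W^\times}{X}.
\end{equation}

Let \textsc{DegreeTest}$(v,B)$ accept when $\sum_{u\in B\setminus\{v\}}Y_{uv}>0$. The next lemma follows from \eqref{eq:mono} and Hoeffding's inequality; see \cite[Lemma 1]{DMT22}.

\begin{lemma}\label{lm:test}
Let $B$ be a fixed subset of a cluster with $|B|\ge C_0\log n/\delta^2$, where $C_0$ is a large absolute constant. On an event of probability $1-n^{-10}$ that depends only on the entries of $W$ on the tested pairs, \textsc{DegreeTest}$(\cdot,B)$ accepts exactly the members of that cluster.
\end{lemma}

Both lower bounds use the following description of what the adversary can do.

\begin{lemma}\label{lm:adv}
Consider a random process that answers queries, possibly using hidden variables. Suppose that, given the partition and the history of the process, each answer has mean at least $\delta$ inside a cluster and at most $-\delta$ on a crossing pair. Then some semi-random adversary produces the same joint law of partition and answers.
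\end{lemma}

\begin{proof}
Let $q$ be the probability that the next answer is wrong, given only the partition, the queries and the earlier answers. Averaging over the hidden variables gives $q\le p$. On a corrupted pair, the adversary lies with probability $q/p$.
\end{proof}

\section{Lower bound for one-round algorithms}\label{sec:lower}

Fix a graph of $Q\le n^{-\epsilon}Q^*$ queries. Orient each edge toward the endpoint of larger degree, breaking ties by index. The orientation is acyclic. Let $N_v$ be the out-neighborhood of $v$ and $d_v=|N_v|$. Every point of $N_v$ has degree at least $d_v$, so
\begin{equation}\label{eq:outdeg}
d_v\le\sqrt{2Q}\le\sqrt2\,n^{-\epsilon/2}r_1 .
\end{equation}
Let $J\ge1$ be the largest index with $m_J\le n$, and put $\eta=\min\{\epsilon/4,\beta/J\}$. Let $j_v$ be the smallest $j\in\{2,\dots,J\}$ with $d_v\ge n^{-\eta}r_j$, or $J+1$ if there is none. In every case $d_v<n^{-\eta}r_{j_v-1}$.

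Put $\rho=3/k$ and $\theta=4\delta$. Draw $z_v\in\{0,\pm1\}$ independently, with each nonzero value having probability $\rho/2$. The clusters are $\{v:z_v=1\}$, $\{v:z_v=-1\}$ and singletons. The first two are large with probability $1-o(1)$.

Given $z$, we would like the vectors $y_v\in\{\pm1\}^{N_v}$ to be independent, with the following densities relative to the uniform measure:
\begin{equation}\label{eq:density}
\prod_{u\in N_v}(1+\theta z_vz_uy_{vu})\ \text{ if }z_v\ne0,\qquad
1-\frac{\rho}{1-\rho}\sum_{i=1}^{j_v-1}\theta^{2i}e_{2i}\big((z_uy_{vu})_{u\in N_v}\big)\ \text{ if }z_v=0 .
\end{equation}
Here $e_\ell$ is the elementary symmetric polynomial of degree $\ell$. The second expression can be negative, but only on an exponentially rare event.

Call a nonempty set $H$ of queried edges \emph{admissible} if all its degrees are even and every source $v$ of $H$ has degree at least $2j_v$ in $H$. A source is a vertex of $H$ with no incoming edge in $H$. Write $y^H=\prod_{e\in H}y_e$.

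\begin{lemma}\label{lm:fourier}
The bits $y$ can be generated in the order of the queries so that the following hold.
\begin{itemize}
\item Given $z$ and the earlier bits, $y_{vu}$ has mean $\theta z_uz_v+o(\delta)$.
\item For every nonempty $H$, \ $\E\,y^H=\theta^{|H|}\rho^{|V(H)|}\,\one[H\text{ is admissible}]\pm\exp(-n^{\Omega(1)})$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:count}
For a small enough constant $c>0$, the sum of $\theta^{2|H|}\rho^{2|V(H)|}$ over admissible $H$ with $|H|\le n^c$ is $o(1)$.
\end{lemma}

The first item of Lemma~\ref{lm:fourier} lets us turn $y$ into a legal oracle by shifting all means down by about $2\delta$. The second item and Lemma~\ref{lm:count} bound its low-degree Fourier weight. The proofs of both lemmas and of Theorem~\ref{th:lower} are in Appendix~\ref{ap:lower}.

\section{Computationally efficient algorithm}\label{sec:upper}

Algorithm~\ref{alg:main} achieves the bound of Theorem~\ref{th:upper}. In it, $C$ is a large constant depending on $j$. The proofs for this section are in Appendix~\ref{ap:upper}.

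\begin{algorithm}[H]
\caption{\textsc{OneRound}$_j(V,k,\delta)$ (Recover the large clusters)}\label{alg:main}
\begin{algorithmic}
\State Let $a=Ck^{1/j}\log n/\delta^2$ and $b=Ck\log n/\delta^{4j}$
\State Randomly select $T\subseteq V$ of size $2ka$ and $T_0\subseteq T$ of size $2Ck\log n/\delta^2$
\State If $j\ge2$, randomly select $U\subseteq V\setminus T$ of size $2kb$; otherwise let $U=\emptyset$
\State Query $T\times U$, then the pairs inside $T$, then the rest of $T_0\times V$
\State Let $\mathcal A=\textsc{CutSDP}(T,a)$ if $j=1$, and $\mathcal A=\textsc{Peel}(T,U)$ otherwise
\For{$A\in\mathcal A$ with $|A\cap T_0|\ge C\log n/\delta^2$}
\State Output $\{v\in V:\textsc{DegreeTest}(v,A\cap T_0)\text{ accepts}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A semidefinite relaxation of ``no negative cut''}

For a set $S$ whose pairs have all been queried, consider the program over $X\in\R^{S\times S}$
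\begin{equation}\label{eq:sdp}
\max\ \sum_{u,v}X_{uv}\quad\text{s.t.}\quad\tr X=1,\quad X\succeq0,\quad X_{uv}\ge0\ \ \forall u,v,\quad L(Y\circ X)\succeq0 .
\end{equation}

\begin{algorithm}[H]
\caption{\textsc{CutSDP}$(S,s)$ (Extract the clusters with at least $s$ points in $S$)}
\begin{algorithmic}
\While{$S\neq\emptyset$ and \eqref{eq:sdp} has value at least $s$}
\State Let $X$ be optimal, and let $u$ maximize $X_{uu}$
\State Output $A=\{v\in S:X_{uv}\ge X_{uu}/2\}$ and set $S\gets S\setminus A$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:sdp}
Fix $S\subseteq V$ and $s\ge C_0\max\{\sqrt{|S|}/\delta,\ \log n/\delta^2\}$. On an event of probability $1-n^{-10}$ that depends only on the entries of $W$ inside $S$, \textsc{CutSDP}$(S,s)$ outputs exactly the intersections of clusters with $S$ that have at least $s$ points.
\end{lemma}

\subsection{Finding candidates in a thin rectangle}

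For $j\ge2$ the set $T$ is too small for Lemma~\ref{lm:sdp} to apply directly. We use $T\times U$ to find subsets of $T$ that are rich in one cluster.

A \emph{pseudo-expectation} of degree $4j$ is a linear functional $\pE$ on polynomials of degree at most $4j$, with $\pE1=1$ and $\pE f^2\ge0$. It satisfies an equation $g=0$ if $\pE[fg]=0$ whenever $\deg(fg)\le4j$. For $T'\subseteq T$, the program $\mathrm{Rect}(T')$ asks for such a functional in variables $(x_u)_{u\in T'}$, $(w_v)_{v\in U}$ that satisfies
\[
x_u^2=x_u,\qquad w_v^2=w_v,\qquad\sum_ux_u=a,\qquad\sum_vw_v=b,
\]
and has $L(Y\circ X)\succeq0$. Here $X_{uv}=X_{vu}=\pE[x_uw_v]$ on $T'\times U$, and $X$ is zero elsewhere. This is a semidefinite program of size $n^{O(j)}$. When $\pE w_v>0$, put $\pi_v(u)=\pE[x_uw_v]/\pE w_v$. These numbers lie in $[0,1]$ and sum to $a$.

\begin{lemma}\label{lm:rect}
With probability $1-1/\poly(n)$, the following hold for all $T'\subseteq T$.
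\begin{itemize}
\item If $T'$ contains all the points that some large cluster has in $T$, then $\mathrm{Rect}(T')$ is feasible.
\item Every feasible solution has a $v$ such that $\pi_v$ puts weight at least $3a/4$ on a single cluster.
\end{itemize}
\end{lemma}

\begin{algorithm}[H]
\caption{\textsc{Peel}$(T,U)$ (Recover the large clusters inside $T$)}
\begin{algorithmic}
\State Let $T'=T$
\While{$\mathrm{Rect}(T')$ has a solution $\pE$}
\State For each $v$ with $\pE w_v>0$, put each $u\in T'$ in $S_v$ independently with probability $\pi_v(u)$
\For{each $S_v$ of size at most $2a$ and each $B\in\textsc{CutSDP}(S_v,a/2)$}
\State Output $A=\{u\in T:\textsc{DegreeTest}(u,B)\text{ accepts}\}$ and set $T'\gets T'\setminus A$
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

By Lemmas~\ref{lm:sdp} and~\ref{lm:rect}, every iteration removes a cluster from $T'$, and the loop cannot stop while a large cluster remains.

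\section{Lower bound for adaptive algorithms}\label{sec:adaptive}

\begin{definition}(Noisy planted sparse vector with labeled coordinates)\label{def:psv}
We observe $g_1,\dots,g_n\in\R^R$. Under the \emph{null} law they are i.i.d.\ $N(0,I)$. Under the \emph{planted} law, $x$ is a uniformly random unit vector. The first $t$ values $z_v$ are $+1$ and the next $t$ are $-1$. The others are independent, equal to $+1$ or $-1$ with probability $\rho/2$ each and to $0$ otherwise. Given $x,z$, the samples are independent and
\[
g_v\sim N\big(z_vx/\sqrt{2\rho},\ I-xx^\top/2\big).
\]
\end{definition}

\begin{conjecture}\label{conj}
Fix $c>0$ and suppose that $R\le n^{1-c}$, $\rho R\ge n^{1/2+c}$ and $t\le n^{-c}\rho\sqrt R$. No randomized polynomial-time test is correct with probability $1-o(1)$ under both laws.
\end{conjecture}

For $t=0$ this is the threshold $\rho R\approx\sqrt n$ predicted in \cite{MW21} for noisy Bernoulli--Rademacher vectors. The labeled coordinates are our addition, and the same evidence supports them.

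\begin{lemma}\label{lm:psv}
Under the conditions of Conjecture~\ref{conj}, the projection of the likelihood ratio onto polynomials of degree at most $n^{c/10}$ has norm $1+o(1)$.
\end{lemma}

Algorithm~\ref{alg:sim} builds an oracle from the samples. In it, $\theta=1/(8\rho\sqrt R)$.

\begin{algorithm}[H]
\caption{\textsc{Simulate}$(g_1,\dots,g_n)$ (Answer adaptive queries)}\label{alg:sim}
\begin{algorithmic}
\State Draw $g'_v\sim N(0,I)$ and let $a_v=(g_v+g_v')/\sqrt2$, $h_v=(g_v-g_v')/\sqrt2$
\State For each $v$, start with an empty matrix $A_v$ and an empty vector $\xi_v$
\For{each query $\{u,v\}$, where $v$ has so far been in no more queries than $u$}
\State Append the row $a_u^\top/(2\sqrt R)$ to $A_v$, and \textbf{abort} if $\|A_v\|^2>1/2$
\State Append a coordinate to $\xi_v$, drawn from $N(0,I-A_vA_v^\top)$ conditioned on the earlier ones
\State Let $y$ be the last coordinate of $A_vh_v+\xi_v$
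\State Answer $-1$ with probability $\theta/3$, and $\mathrm{sign}(y)$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

With $Q$ queries, each $A_v$ has at most $3\sqrt Q$ rows. For $Q\ll R^2$ the simulation therefore does not abort under the null law. Under the planted law, each $y$ has conditional mean $\theta(z_uz_v+o(1))$. The error term depends on the earlier answers. This is forbidden under fully-random noise and allowed under semi-random noise. The proof of Theorem~\ref{th:adaptive} is in Appendix~\ref{ap:adaptive}.

\section{A query-optimal algorithm under the fully-random model}\label{sec:random}

Select a random set $T_0$ of $4C_0k\log n/\delta^2$ points, and query $T_0$ and any labeled points against all of $V$. For a subset $S$ of a cluster and a point $u\notin S$, define
\[
Z(u,S)=\frac1{|S|}\sum_{w\notin S\cup\{u\}}(Y_{uw}+\delta)\sum_{s\in S}(Y_{sw}+\delta).
\]
This is a centered form of the disagreement count used in \cite{MS17,LMT20}. Thresholding it identifies the large clusters inside $T_0$, and \textsc{DegreeTest} extends them to $V$. The proof of Theorem~\ref{th:random} is in Appendix~\ref{ap:random}.

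\appendix

\section{Missing proofs in Section~\ref{sec:lower}}\label{ap:lower}

\subsection{Proof of Theorem~\ref{th:lower}}

Generate $y$ as in Lemma~\ref{lm:fourier}. Independently for each query $e$, answer $-1$ with probability $2\delta$ and $y_e$ otherwise. The conditional mean of an answer is $(2+o(1))\delta$ inside a cluster and at most $-(2-o(1))\delta$ on a crossing pair. By Lemma~\ref{lm:adv}, the resulting law $\mathcal P$ is generated by the semi-random model.

Define $\mathcal P_0$ in the same way from uniform bits $y$. Its answers are i.i.d.\ with mean $-2\delta$, which is legal for the partition into singletons.

Let $f$ have degree at most $D=n^c$, and put $g(y)=\E[f\mid y]$. Then $g$ has degree at most $D$. Under the uniform measure it has mean $\E_{\mathcal P_0}f$ and variance at most $\mathrm{Var}_{\mathcal P_0}f$. Expanding $g$ in the basis $y^H$ and applying Cauchy--Schwarz,
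\[
(\E_{\mathcal P}f-\E_{\mathcal P_0}f)^2\le\mathrm{Var}_{\mathcal P_0}f\cdot\sum_{1\le|H|\le D}(\E\,y^H)^2 .
\]
There are at most $n^{2D}$ sets $H$. For small $c$, Lemmas~\ref{lm:fourier} and~\ref{lm:count} show that the sum is $o(1)$. \qed

\subsection{Proof of Lemma~\ref{lm:fourier}}

We generate the vectors $y_v$ independently given $z$. If $z_v\neq0$, then \eqref{eq:density} is a product law with means $\theta z_uz_v$, and we use it as it is.

Suppose $z_v=0$ and write $j=j_v$. Put
\[
\tau=2\rho n^{-\eta}r_{j-1}=6n^{-\eta}k^{1/(j-1)}/\delta^2,\qquad B=n^{\eta/4}\sqrt\tau .
\]
We have $\tau\ge2\rho d_v$, and $\tau\ge\delta^{-2}$ by the choice of $\eta$. By a Chernoff bound, $N_v$ contains at most $\tau$ points with $z_u\ne0$, except with probability $\exp(-n^{\Omega(1)})$. In the exceptional case we let $y_v$ be uniform.

Write the second expression in \eqref{eq:density} as $1-q$. Since $q$ is multilinear, averaging over the coordinates not yet generated amounts to setting them to zero. We give the next coordinate $y_{vu}$ the mean $-\partial_uq/(1-q)$, evaluated in this way. We do so as long as the partial sum $s=\sum z_{u'}y_{vu'}$ over the generated coordinates has satisfied $|s|\le B$. After that we use uniform bits.

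We check that these means are small. The $i$th power sum of the generated values $z_{u'}y_{vu'}$ is at most $B^i$ in absolute value: it equals $s$ for $i=1$, and it is bounded by $\tau$ for $i\ge2$. Newton's identities then give $|e_\ell|\le B^\ell$. Moreover $(\theta B)^2=96n^{-\eta/2}k^{1/(j-1)}\ge1$. Hence for $\ell\le2j-2$,
\[
\rho\,\theta^\ell|e_\ell|\le\rho(\theta B)^{2j-2}=O(n^{-\eta/2}).
\]
Since $\partial_ue_{2i}=z_ue_{2i-1}$, we get $|q|=o(1)$ and $|\partial_uq|=o(\theta)$. This proves the first item.

On a sequence whose partial sums stay in $[-B,B]$, the conditional probabilities telescope, so our law has density exactly $1-q$. The other sequences have uniform measure $\exp(-n^{\Omega(1)})$ by Hoeffding's inequality, and $|q|\le n^{O(1)}$ everywhere. Both measures have total mass one, so their $\ell_1$ distance is $\exp(-n^{\Omega(1)})$. The Fourier coefficients of both are bounded by one in absolute value. Thus we may compute $\E\,y^H$ from \eqref{eq:density}, with an error of $\exp(-n^{\Omega(1)})$.

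The coefficient of a set $S\subseteq N_v$ in \eqref{eq:density} is $\theta^{|S|}\psi_{v,|S|}(z_v)\prod_{u\in S}z_u$, where $\psi_{v,b}(\pm1)=(\pm1)^b$ and
\[
\psi_{v,b}(0)=\begin{cases}1&b=0,\\-\rho/(1-\rho)&b\text{ even and }0<b<2j_v,\\0&\text{otherwise.}\end{cases}
\]
Let $a_v$ and $b_v$ be the in-degree and out-degree of $v$ in $H$. By independence of the $z_v$, the value of $\E\,y^H$ computed from \eqref{eq:density} is
\[
\theta^{|H|}\prod_{v\in V(H)}\E\big[z_v^{a_v}\psi_{v,b_v}(z_v)\big].
\]
If $a_v\ge1$, the factor of $v$ is $\rho\,\one[a_v+b_v\text{ even}]$. If $a_v=0$, it is $\rho\,\one[b_v\text{ even and }b_v\ge2j_v]$. This proves the second item. \qed

\subsection{Proof of Lemma~\ref{lm:count}}

The \emph{type} of $v$ is the pair $(\bar d_v,j_v)$, where $\bar d_v$ is $d_v$ rounded down to a power of two, or $0$ if $d_v=0$. Let $n_v$ be the number of points of this type, and let $x_v=\max\{1,2\bar d_v/k^2\}$. By \eqref{eq:outdeg},
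\[
\delta^2x_v\le\lambda:=\max\{\delta^2,3n^{-\epsilon/2}\}=n^{-\Omega(1)}.
\]
The \emph{pattern} of $H$ is its isomorphism class as an oriented graph with typed vertices. An admissible $H$ with $h$ edges has at most $h$ vertices, so there are at most $(h\log n)^{O(h)}$ patterns with $h$ edges.

Fix a pattern and embed its vertices in topological order. A source $v$ has at most $n_v$ possible images. Any other vertex $u$ lies in the out-neighborhood of each of its in-neighbors, so it has at most $k^2\min_{v\to u}x_v$ possible images. The pattern therefore contributes at most
\begin{equation}\label{eq:pattern}
144^h\,\delta^{2h}\prod_{v\text{ source}}\frac{n_v}{k^2}\ \prod_{u\text{ not a source}}\ \min_{v\to u}x_v .
\end{equation}

We charge $\delta^{2h}$ and the last product to the edges. Give each edge $v\to u$ the weight $\delta^2\sqrt{x_v}$. If $u$ has in-degree at least two, its incoming edges pay for $\min_{v\to u}x_v$, since every $x_v\ge1$. If $u$ has a single incoming edge $v\to u$, a factor $\sqrt{x_v}$ is left over. In that case $u$ has an outgoing edge, because its degree is even, and we move the factor to one such edge.

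Now every edge that leaves a non-source has weight at most $\lambda$. A source $v$ of degree $b\ge2j_v$, together with its edges, has weight
\[
\frac{n_v}{k^2}\big(\delta^2\sqrt{x_v}\big)^b\le\omega_v\lambda^{b-2j_v},\qquad\text{where}\quad\omega_v=\frac{n_v\,\delta^{4j_v}x_v^{j_v}}{k^2}.
\]
We show that $\omega_v=n^{-\Omega(1)}$. Write $j=j_v$.
\begin{itemize}
\item If $x_v>1$, then $n_v\le Q/\bar d_v=2Q/(k^2x_v)$. Hence $\omega_v\le2(Q\delta^4/k^4)(\delta^4x_v)^{j-1}\le2n^{-\epsilon}$.
\item If $x_v=1$ and $j\le J$, then every point of this type has out-degree at least $n^{-\eta}r_j$. Hence $\omega_v=n_v/m_j\le n^\eta Q/(r_jm_j)\le n^{\eta-\epsilon}$.
\item If $x_v=1$ and $j=J+1$, then $\omega_v\le n/m_{J+1}=n^{-\Omega(1)}$.
\end{itemize}
Since $j_v\le J+1$ is bounded, \eqref{eq:pattern} is at most $n^{-c'h}$ for a constant $c'>0$. The total is at most $\sum_{1\le h\le n^c}(h\log n)^{O(h)}n^{-c'h}$, which is $o(1)$ for small $c$. \qed

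\section{Missing proofs in Section~\ref{sec:upper}}\label{ap:upper}

\subsection{Proof of Lemma~\ref{lm:sdp}}

Call the nonempty intersections of clusters with $S$ \emph{parts}, and call a part \emph{big} if it has at least $s/2$ points. With probability $1-n^{-10}$, for every big part $A$ and every $u\in S$,
\[
\|W^\times_{SS}\|\le\delta s/8,\qquad\|W_{AA}\|\le\delta|A|/2,\qquad\Big|\sum_{v\in A}W_{uv}\Big|\le\delta|A|/6 .
\]
These bounds survive the deletion of whole parts, so it is enough to analyze one iteration. All matrices below are restricted to $S$.

For a big part $A$, \eqref{eq:mono} gives $L(Y_{AA})\succeq\delta(|A|I-\one\one^\top)+L(W_{AA})$. The last matrix annihilates $\one$ and has norm at most $2\delta|A|/3$. Thus $\one_A\one_A^\top/|A|$ is feasible for \eqref{eq:sdp}, with value $|A|$.

Let $s'$ be the maximum of $s$ and the size of the largest part, and let $X$ be feasible with value at least $s'$. Let $P$ project onto the span of the indicators of the big parts, let $P^\perp=I-P$, and put $\tau=\tr(P^\perp X)$. Write
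\[
W^\times=P^\perp W^\times P^\perp+(PW^\times+W^\times P-PW^\times P).
\]
Each of the three matrices in parentheses is supported on crossing pairs and has entries of absolute value at most $\delta/6$. So \eqref{eq:cut} gives $\delta\,\mathrm{cr}(X)\le\delta s\tau/8+\delta\,\mathrm{cr}(X)/2$, that is,
\[
\mathrm{cr}(X)\le s\tau/4 .
\]
On the other hand, the sum of $\one_A\one_A^\top$ over all parts is at most $s'P+(s/2)P^\perp$ in the semidefinite order. Hence $s'\le\mathrm{cr}(X)+s'(1-\tau)+s\tau/2$, which gives
\[
\mathrm{cr}(X)\ge s\tau/2 .
\]
Therefore $\tau=\mathrm{cr}(X)=0$, and $X$ is a convex combination of matrices $\one_A\one_A^\top/|A|$. Its value is at least $s'$, so only parts of size $s'$ occur.

If some part has at least $s$ points, the optimum is at least $s'$, and the iteration outputs a largest part. If no part has $s$ points, the same argument shows that the optimum is below $s$, and the loop stops. \qed

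\subsection{Proof of Lemma~\ref{lm:rect}}

\emph{Feasibility.} With probability $1-1/\poly(n)$, each large cluster has at least $a$ points in $T$ and $b$ points in $U$. Let $A$ and $B$ be the first $a$ and the first $b$ of these, and let $\pE$ be evaluation at $x=\one_A$, $w=\one_B$. By \eqref{eq:mono}, it suffices to show that for all $f$,
\[
\sum_{u\in A,\,v\in B}(\delta+W_{uv})(f_u-f_v)^2\ge0 .
\]
Shift $f$ so that its averages over $A$ and $B$ are opposite, and put $F=b\|f_A\|^2+a\|f_B\|^2$. Then $\sum(f_u-f_v)^2\ge F$. The contribution of $W$ is at most
\[
\Big(\max_{u\in A}\frac{|\sum_{v\in B}W_{uv}|}{b}+\max_{v\in B}\frac{|\sum_{u\in A}W_{uv}|}{a}+\frac{\|W_{AB}\|}{\sqrt{ab}}\Big)F
\]
in absolute value. Since $b\ge a$, this is $O(\sqrt{\log n/a})\,F\le\delta F$ with probability $1-n^{-10}$.

\emph{A moment bound.} Let $\ell_v=\sum_{u\in T'}W^\times_{uv}x_u$. In the expansion of $\sum_{v\in U}\ell_v^{2j}$, the tuple $(u_1,\dots,u_{2j})$ has coefficient $\sum_v\prod_iW^\times_{u_iv}$. This is always at most $4^j|U|$. If some index occurs exactly once, the summands are independent and centered. By Hoeffding's inequality and a union bound over $T^{2j}$, all such coefficients are $O_j(\sqrt{|U|\log n})$ with probability $1-n^{-10}$.

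Every monomial of degree at most $2j$ has nonnegative pseudo-expectation, because it equals its own square modulo the constraints. Summed over all tuples, these pseudo-expectations give $a^{2j}$. A tuple in which every index repeats has at most $j$ distinct indices, so such tuples contribute $O_j(a^j)$. With $\sigma=\delta a/8$, we obtain
\begin{equation}\label{eq:moment}
\sum_v\pE\,\ell_v^{2j}\le O_j\big(kb\,a^j+a^{2j}\sqrt{kb\log n}\big)\le\sigma^{2j}b .
\end{equation}
The last step holds for large $C$, because $(\delta^2a)^j\ge Ck$ and $\delta^{4j}b=Ck\log n$.

\emph{Soundness.} The univariate polynomial $\sigma-y+y^{2j}/\sigma^{2j-1}$ is nonnegative, hence a sum of squares. Substitute $y=\ell_v$ and multiply by $w_v=w_v^2$. Since $(1-w_v)\ell_v^{2j}$ is also a square modulo the constraints,
\[
\pE[w_v\ell_v]\le\sigma\,\pE w_v+\pE\,\ell_v^{2j}/\sigma^{2j-1}.
\]
By \eqref{eq:cut} and \eqref{eq:moment},
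\[
\delta\sum_{(u,v)\in T'\times U\text{ crossing}}\pE[x_uw_v]\ \le\ \sum_v\pE[w_v\ell_v]\ \le\ 2\sigma b\ =\ \delta\cdot\frac a4\sum_v\pE w_v .
\]
So for some $v$ with $\pE w_v>0$, the weight of $\pi_v$ outside the cluster of $v$ is at most $a/4$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

With probability $1-1/\poly(n)$, every large cluster has at least $a$ points in $T$ and $C\log n/\delta^2$ points in $T_0$. We claim that every member of $\mathcal A$ is the intersection of a cluster with $T$, and that every large cluster appears. For $j=1$ this is Lemma~\ref{lm:sdp}, since $a\ge C_0\sqrt{2ka}/\delta$.

For $j\ge2$, consider an ideal run of \textsc{Peel} in which every call to \textsc{CutSDP} and \textsc{DegreeTest} is replaced by its correct output. By Lemma~\ref{lm:rect} and Chernoff bounds, in each iteration some $S_v$ has at most $2a$ points, at least $a/2$ of them from one cluster. So each iteration removes a cluster from $T'$. The run ends within $n$ iterations, and only after all large clusters are removed.

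The ideal run is determined by the partition, the algorithm's coins and the answers on $T\times U$. These answers are given before any pair inside $T$ is corrupted. Hence the at most $n^3$ sets $S_v$ and $B$ of the ideal run are independent of the entries of $W$ inside $T$. Since $a/2\ge C_0\sqrt{2a}/\delta$, Lemmas~\ref{lm:test} and~\ref{lm:sdp} apply to all of them by a union bound. The real run then agrees with the ideal run, which proves the claim.

The sets $A\cap T_0$ in the last step are intersections of clusters with $T_0$, a family that does not depend on $W$. Lemma~\ref{lm:test} shows that the output is correct. The number of queries is at most $n|T_0|+|T|^2+|T||U|=O(nk\log n/\delta^2+r_jm_j\log^2n)$.

For fixed $j$, the programs can be solved in polynomial time up to an arbitrarily small inverse polynomial error, and this is enough. In Lemma~\ref{lm:sdp}, such an error leaves $\tau,\mathrm{cr}(X)\le n^{-10}$. Then $X$ is entrywise within $n^{-4}$ of a combination of the matrices $\one_A\one_A^\top/|A|$, and the thresholded row is still a largest part. In Lemma~\ref{lm:rect}, we discard the $v$ with $\pE w_v<n^{-2}$, and $3a/4$ changes by $o(a)$. \qed

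\section{Missing proofs in Section~\ref{sec:adaptive}}\label{ap:adaptive}

\subsection{Proof of Theorem~\ref{th:adaptive}}

Suppose such an algorithm exists, and let $Q=n^{-\epsilon}k^4/\delta^4$. Take $\rho=3/k$, $t=n^\gamma$ and $R=n^{-\eta}k^2/\delta^2$. For a small enough constant $\eta>0$, the conditions of Conjecture~\ref{conj} hold and $3\sqrt Q\le R/\log^2n$. Also $\theta=\delta n^{\eta/2}/24$ satisfies $\delta\ll\theta\ll1$.

Our test runs the algorithm against \textsc{Simulate}, within its time and query bounds. The labeled sets are $\{1,\dots,t\}$ and $\{t+1,\dots,2t\}$. The test says ``planted'' if the simulation aborts, or if the algorithm outputs a set $S$ with
\begin{equation}\label{eq:witness}
|S|\ge n/k\qquad\text{and}\qquad\Big\|\sum_{v\in S}g_v\Big\|\ge|S|\sqrt k/10 .
\end{equation}

Once a point $v$ has been in $\sqrt Q$ queries, every new row of $A_v$ comes from a point that has also been in $\sqrt Q$ queries. There are at most $2\sqrt Q$ such points, so $A_v$ has at most $3\sqrt Q$ rows.

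\emph{The null law.} By Gaussian concentration and a union bound, with probability $1-o(1)$ every $d$ of the vectors $a_u$ form a matrix of norm at most $\sqrt R+O(\sqrt{d\log n})$. Thus $\|A_v\|^2\le1/4+o(1)$, and there is no abort. Likewise, every $S$ satisfies
\[
\Big\|\sum_{v\in S}g_v\Big\|\le\sqrt{|S|R}+O(|S|\sqrt{\log n}).
\]
Since $R=o(n)$, this rules out \eqref{eq:witness}.

\emph{The planted law.} Let the clusters be $V^+=\{v:z_v=1\}$, $V^-=\{v:z_v=-1\}$ and singletons. With probability $1-o(1)$ both $V^\pm$ are large. Projecting onto $x$ shows that $V^+$ satisfies \eqref{eq:witness} with probability $1-o(1)$.

Put $\Delta=1/(2\sqrt\rho)$. Given $x,z$, the components of $a_v$ and $h_v$ along $x$ have means $\Delta z_v$, variances $3/4$ and covariance $-1/4$. Their other components are independent standard Gaussians. Condition on $x$, $z$ and all the $a_v$. The $h_v$ are then independent, with
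\[
h_v\sim N(\zeta_vx,\ I-xx^\top/3),\qquad\zeta_v=\Delta z_v-(\ip{a_v}x-\Delta z_v)/3 .
\]
With probability $1-o(1)$, both $\ip{a_v}x$ and $\zeta_v$ are within $\log n$ of $\Delta z_v$ for all $v$.

Fix $v$, write $b=A_vx$, and let $y_1,y_2,\dots$ be the coordinates of $A_vh_v+\xi_v$. Before an abort, $\|b\|^2\le1/2$. For a fixed sequence of rows, $y$ has law $N(\zeta_vb,\ I-bb^\top/3)$. Put
\[
c_i=1-\frac13\sum_{l\le i}b_l^2\ge\frac56,\qquad M_i=\frac1{c_i}\sum_{l\le i}b_l(y_l-\zeta_vb_l).
\]
Gaussian conditioning gives
\begin{equation}\label{eq:cond}
y_i=b_i(\zeta_v-M_{i-1}/3)+\varepsilon_i,\qquad M_i=M_{i-1}+b_i\varepsilon_i/c_i,
\end{equation}
where $\varepsilon_i\sim N(0,c_i/c_{i-1})$ given the earlier coordinates.

Formula \eqref{eq:cond} remains valid for adaptively chosen rows, given all earlier values $y$ at all points. This is because each row is chosen from earlier answers, and different points use independent $h_v$ and independent noise. Thus $M_i$ is a martingale with Gaussian increments of total variance at most one. With probability $1-o(1)$, we have $|M_i|\le\log n$ for all $v$ and $i$.

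While these bounds hold, the value $y$ computed for a query $\{u,v\}$ has conditional variance $1-o(1)$ and conditional mean
\[
\frac{(\Delta z_u+O(\log n))(\Delta z_v+O(\log n))}{2\sqrt R}=\theta(z_uz_v+o(1)).
\]
The answer therefore has conditional mean $\theta(\sqrt{2/\pi}\,z_uz_v-1/3+o(1))$. This is at least $\delta$ inside a cluster and at most $-\delta$ on a crossing pair.

Consider the oracle that follows the simulation until it aborts or one of the bounds above fails, and answers truthfully afterwards. By Lemma~\ref{lm:adv} it is a semi-random oracle, so against it the algorithm outputs $V^+$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, either the simulation aborts or the algorithm outputs $V^+$. In both cases the test says ``planted''. This contradicts Conjecture~\ref{conj}. \qed

\subsection{Proof of Lemma~\ref{lm:psv}}

Let $D=n^{c/10}$. Let $\nu_v(i)$ be the planted expectation of the $i$th normalized Hermite polynomial of $\ip{g_v}x$. Given $x$, the likelihood ratio is a product over $v$ of functions of $\ip{g_v}x$. Expanding in Hermite polynomials as in \cite[Lemma 6.4]{MW21}, the squared norm of its projection is
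\[
\sum_{d\le D}\E\ip x{x'}^d\sum_{i_1+\dots+i_n=d}\ \prod_v\nu_v(i_v)^2,
\]
where $x'$ is an independent copy of $x$. We have $0\le\E\ip x{x'}^d\le(D/R)^{d/2}$.

Under $N(\mu,1/2)$, the $i$th normalized Hermite polynomial has expectation at most $(|\mu|+\sqrt i)^i$ in absolute value. Hence $\nu_v(i)^2\le(4D/\rho)^i$ for a labeled $v$. For an unlabeled $v$ the first three moments are those of $N(0,1)$, so $\nu_v(i)=0$ for $i=1,2,3$. For $i\ge4$ we have $\nu_v(i)^2\le4\rho^2(4D/\rho)^i$.

With $s=4D^{3/2}/(\rho\sqrt R)=o(1)$, the squared norm is at most $(1+8\rho^2s^4)^n(1+2s)^{2t}$. This is $1+o(1)$, because $n\rho^2s^4\le256D^6n^{-2c}$ and $ts\le4D^{3/2}n^{-c}$. \qed

\section{Missing proof in Section~\ref{sec:random}}\label{ap:random}

\subsection{Proof of Theorem~\ref{th:random}}

Under the fully-random model, $Y_{uv}+\delta$ has mean $2\delta$ inside a cluster and mean $0$ on a crossing pair. Let $S$ be a set of $t\le\delta^{-2}$ points of a cluster $A$. Then
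\[
\E Z(u,S)=4\delta^2(|A|-t-1)\,\one[u\in A].
\]
The terms of $Z(u,S)$ for different $w$ are independent, with sub-Gaussian norm $O(t^{-1/2}+\delta)=O(t^{-1/2})$. Put $\kappa=\delta^2n/k$. With probability $1-1/\poly(n)$, every statistic used below is within $O(\sqrt{n\log n/t})\le\kappa/2$ of its mean. The assumption on $n$ also gives $t+1\le n/(10k)$.

With labeled points, let $S$ be the labeled set of a large cluster $A$. A point $u\in T_0\setminus S$ lies in $A$ exactly when $Z(u,S)>\kappa$.

Without labeled points, take $t=1$, and call $u\in T_0$ a \emph{center} if $Z(u,\{v\})>3\kappa$ for some $v\in T_0$. Every point of $T_0$ in a large cluster is a center. Conversely, the cluster $A$ of a center $u$ satisfies $4\delta^2(|A|-2)>5\kappa/2$. So $|A|\ge n/(2k)$, and
\[
A\cap T_0=\{u\}\cup\{v\in T_0\setminus\{u\}:Z(u,\{v\})>\kappa\}.
\]

In both cases we learn $A\cap T_0$ for a family of clusters of size at least $n/(2k)$ that includes all the large ones. With probability $1-1/\poly(n)$, each of these intersections has at least $C_0\log n/\delta^2$ points. Lemma~\ref{lm:test} then recovers the clusters from the pairs already queried. The number of queries is at most $n(|T_0|+kt)=O(nk\log n/\delta^2)$. \qed

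\end{document}
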